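# A Necessary and Sufficient Condition for Scarf's Complementarity Problem with Repeated Variables

Claude

*Autonomous unpublished manuscript*

Scarf [1] studied the following problem. The rows $A_1,\dots,A_m$ of an $m\times n$ matrix $A$ are divided into nonempty sets $S_1,\dots,S_n$, and a vector $b\in\mathbb R^m$ is given. Put

$$a_k(x)=\max_{i\in S_k}A_ix,\qquad f_k(x)=\max_{i\in S_k}(A_ix-b_i).$$

We look for $x\ge0$ with $f(x)\ge0$ and $x_kf_k(x)=0$ for every $k$, or in short $\min(x,f(x))=0$. Such an $x$ is called a *solution* of $f$, and the same word will be used for any continuous map on $\mathbb R^n_+$.

A solution is *basic* if it satisfies $n$ independent equations, one for each $k$, of which the $k$th is either $x_k=0$ or, in case $f_k(x)=0$, an equation $A_ix=b_i$ with $i\in S_k$. These equations form one of Scarf's complementary feasible bases. Extending a result of Lemke [2], he proved that a basic solution exists for every $b$ provided that

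$$\sum_k x_ka_k(x)>0\quad\text{for all } x\ge0,\ x\ne0. \tag{1}$$

The problem was taken up again in [3], but the main improvements of (1) have come from the general theory of complementarity. Call the system $a=(a_1,\dots,a_n)$ *proper* if $0$ is its only solution (the condition $R_0$). By the theorems of Karamardian [4] and of Gowda and Pang [5], it is enough that $a$ be proper and that $a+d$ have only the solution $0$ for some $d>0$. The weakest hypothesis on $a$ that I know of in the literature is that $a$ be proper and of nonzero degree. See Howe [6] for linear maps, Gowda [7] for piecewise affine maps, and Gowda and Sossa [8] for weakly homogeneous maps. None of these theorems uses the fact that $f_k$ is a maximum. When that fact is used, both properness and nonzero degree can be relaxed.

Condition (1) depends only on the values of $a$ on the orthant, and it survives when a variable is split into several identical ones. Scarf's theorem therefore solves a whole family of problems at once.

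DEFINITION: Let $\pi$ map $\{1,\dots,N\}$ onto $\{1,\dots,n\}$, and for $x\in\mathbb R^N$ let $\bar x_k=\sum_{\pi(l)=k}x_l$. The system $a^\pi_l(x)=a_{\pi(l)}(\bar x)$ is a *repetition* of $a$. A *problem over* $a$ is a problem of Scarf's form, with any rows and any right-hand side, whose homogeneous functions agree on $\mathbb R^N_+$ with some repetition of $a$. Equivalently, each $f_l$ is a maximum of finitely many affine functions and $f-a^\pi$ is bounded on $\mathbb R^N_+$.

The family includes $(A,b)$ for every $b$. This paper determines exactly when all of its members are solvable, and how many solutions can be guaranteed.

We need the index of a set of solutions. The solutions of a continuous map $F$ are the fixed points of $x\mapsto x-\min(x,F(x))$ on $\mathbb R^n_+$. If $\Omega$ is open relative to $\mathbb R^n_+$ and the solutions in $\Omega$ form a compact set, let $\operatorname{ind}(F,\Omega)$ be their fixed point index. We use the following standard properties [9].

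* (I1) The index is additive over disjoint open sets containing the solutions, and is zero if there are no solutions.
* (I2) It is constant along a homotopy $F^t$ if the pairs $(x,t)$, with $x\in\Omega$ a solution of $F^t$, form a compact set.
* (I3) If $F_l>0$ for all $l\notin J$ at every solution in $\Omega$, it equals the index of $F_J=(F_j)_{j\in J}$ on the face $\mathbb R^J_+$.
* (I4) If the solutions in $\Omega$ are strictly positive, it is the Brouwer degree of $F$ at $0$.

The degree of a proper system is $\deg a=\operatorname{ind}(a,\mathbb R^n_+)$. A solution $x$ with support $J$ is *simple* if $F_l(x)>0$ for $l\notin J$, and $F_J$, restricted to the face $\mathbb R^J_+$, is affine and nonsingular near $x$. A simple solution is isolated, and its index is the sign of the determinant. We write $e_k$ for a unit vector, $|x|$ for the sum of the coordinates of $x$, and $\|x\|$ for its Euclidean norm.

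DEFINITION: Consider the rows of $S_k$ which have a positive entry, and join two of them if they are both positive at some $x\ge0$. A connected component $T$ of this graph is a *class* of $S_k$. The cones

$$W_T=\{x\ge0: A_ix>0\text{ for some }i\in T\}$$

are the connected components of $\{x\ge0:a_k(x)>0\}$. The class $T$ is *resonant* if there are a nonzero solution $\xi$ of $a$, a row $i\in T$ and a column $j$ with

$$A_i\xi\ge0,\qquad A_{ij}>0,\qquad a_j(\xi)=0. \tag{2}$$

For a nonresonant class put $\operatorname{ind}T=\operatorname{ind}(a-e_k,W_T)$, which is defined by Lemma 1 below. Finally, let

$$\nu(a)=\min_k\ \sum_T|\operatorname{ind}T|,$$

where the sum is over the nonresonant classes of $S_k$.

**Theorem.** *Let $A$ and $S_1,\dots,S_n$ be arbitrary.*

*(i) Every problem over $a$ has a solution if and only if each $S_k$ contains a nonresonant class of nonzero index, that is, if and only if $\nu(a)>0$. In that case every problem over $a$, and in particular $(A,b)$ for every $b$, has a basic solution.*

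*(ii) Among the problems over $a$ for which $0$ is not a solution and all solutions are simple, the least number of solutions is exactly $\nu(a)$.*

For given rows, all solutions are simple when $b$ lies outside finitely many hyperplanes. If such a $b$ is positive on $S_k$, Lemma 1 shows that $\operatorname{ind}T$ is the sum of the signs of the determinants at the solutions in $W_T$.

If $a$ is proper, no class is resonant, and the homotopy $a-te_k$ shows that the indices of the classes of each $S_k$ add up to $\deg a$. Hence $\nu(a)\ge|\deg a|$, and the theorem contains the degree criterion for Scarf's problem. It also contains Scarf's theorem: (1) holds along the segment from $a$ to the identity, so it implies that $a$ is proper and of degree one.

The inclusion is strict. Let $S_k$ consist of the $k$th rows $U_k,V_k$ of

$$U=\begin{bmatrix}1&-3&-3\\1&-2&-2\\1&-2&-2\end{bmatrix},\qquad V=\begin{bmatrix}-6&1&-2\\-5&1&-5\\-2&1&-6\end{bmatrix}.$$

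At no nonzero $x\ge0$ are a row of $U$ and a row of $V$ both nonnegative. So each $S_k$ has two classes, and wherever $U_kx\ge0$ every $a_j(x)$ has the sign of $U_jx$. The same holds for $V$. Both matrices are proper, as we check next. It follows that $a$ is proper and, by a straight homotopy, that the two classes have indices $\deg U$ and $\deg V$.

For $U$, complementarity and $U_1x\ge0$ force $x_2=x_3=0$. Thus $U$ is proper, and $U-e_1$ has the single solution $(1,0,0)$, of index $1$. For $V$, a nonzero $x\ge 0$ with $V_2x\ge0$ has $x_2>0$. When $x_2=1$, the first and third complementarity conditions give

$$(x_1,x_3)=(0,0),\ (\tfrac16,0),\ (0,\tfrac16),\ (\tfrac18,\tfrac18),\qquad\text{where}\quad V_2x=1,\ \tfrac16,\ \tfrac16,\ -\tfrac14 .$$

Thus $V$ is proper, and $V-e_2$ has the solutions $(0,1,0)$, $(1,6,0)$, $(0,6,1)$, of indices $1,-1,-1$.

We conclude that $\deg a=0$ while $\nu(a)=2$, and the same is true for all nearby matrices. Every problem over $a$ is solvable. Yet by Lemma 4 below, $a$ can be changed on a compact set into a continuous map without solutions. No theorem which admits all bounded continuous perturbations of $a$ can therefore cover this example. If the row $(-1,-1,0)$ is added to each set, $e_3$ becomes a solution of $a$. The system is then not even proper, but the classes stay nonresonant and $\nu(a)$ is still $2$.

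When each $S_k$ has just one row, the theorem shows that the degree criterion is exact for problems over $a$. For a proper square matrix, $\nu(a)=|\deg a|$. For an improper one, $\nu(a)=0$. Indeed, suppose $\xi\neq0$ is a solution and every row is a nonresonant class. Then all columns $j$ with $a_j(\xi)=0$ are nonpositive. This gives $A\xi=0$ and then $A\le0$, so that there are no classes, a contradiction.

The necessity in (i) concerns the whole family of problems over $a$. It is not claimed when $A$ is fixed and only $b$ varies; for square matrices that question is treated in [10]. An example at the end of Section 1 shows that repetitions cannot be left out. The proof is topological, and I do not claim that Scarf's algorithm succeeds from its usual starting basis under the new hypothesis.

The existence argument localizes the usual degree argument. Most of the work is in the converse, whose plan comes from game theory. Invariance under duplication of strategies is a requirement of Kohlberg and Mertens [11]. Govindan and Wilson [12] used duplicates to imitate a continuous map and so remove a component of equilibria of index zero. Govindan, Laraki and Pahl [13], following O'Neill [14], used them to produce equilibria with prescribed indices. Those papers make small perturbations on a compact set. Here the homogeneous functions must be kept exactly, the perturbed functions must be convex, and solutions can escape to infinity.

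Section 1 proves existence. Section 2 uses a ray of solutions of $a$ to bring the index of a resonant class to zero. Section 3 cancels the superfluous solutions by a continuous perturbation, and Section 4 imitates that perturbation with linear rows.

## 1. The Details of the Existence Argument.

A problem over $a$ satisfies

$$f_l(x)\le f_l(0)+a^\pi_l(x)\qquad(x\ge0), \tag{3}$$

since a maximum of sums is at most the sum of the maxima. If $f_l(0)<0$, every solution therefore has $\bar x$ in one of the cones $W_T$ belonging to $S_{\pi(l)}$, and these cones can be treated separately.

**Lemma 1.** *Let $T$ be a nonresonant class of $S_k$, and let $\pi(l)=k$. Let $F$ be continuous on $\mathbb R^N_+$, with $F-a^\pi$ bounded and $F_l\le a^\pi_l-\gamma$ for some $\gamma>0$. Then the solutions of $F$ with $\bar x\in W_T$ form a compact set, whose index is $\operatorname{ind}T$.*

We may assume $\gamma\le1$. Choose a set $J$ containing $l$ which $\pi$ maps bijectively onto $\{1,\dots,n\}$, and put

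$$F^1=a^\pi-e_l+\sum_{j\notin J}e_j,\qquad F^t=(1-t)F+tF^1.$$

There is a constant $C$ such that every solution of every $F^t$ satisfies $a_j(\bar x)\ge-C$ for all $j$, and $a_j(\bar x)\le C$ whenever $\bar x_j>0$.

Suppose that a sequence of such solutions with $\bar x\in W_T$ is unbounded. Pass to a subsequence on which $|\bar x|\to\infty$, $\bar x/|\bar x|\to\xi$, one row $i\in T$ has $A_i\bar x>0$, and one column $j$ has $A_{ij}>0$ and $\bar x_j>0$. Then $\xi$ is a nonzero solution of $a$ satisfying (2), which is excluded.

The solutions also satisfy $a_k(\bar x)\ge\gamma$, and $W_T\cap\{a_k\ge\gamma\}$ is closed. This proves the compactness required in (I2). At a solution of $F^1$ we have $F^1_j\ge1$ for $j\notin J$, by comparison with the member of $J$ having the same image under $\pi$. On the face $\mathbb R^J_+$ the map $F^1_J$ is $a-e_k$. Now (I3) completes the proof of Lemma 1.

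Let $f$ be a problem over $a$. Either $0$ is a solution or some $f_l(0)$ is negative. In the second case, (3) and Lemma 1 apply to every nonresonant class of $S_{\pi(l)}$. Hence $f$ has a solution if $\nu(a)>0$, and it has at least $\nu(a)$ solutions if they are all simple.

To obtain a basic solution, fix the rows of $f$ and denote them again by $A_i$. For $b$ outside finitely many hyperplanes, every consistent family of equations $A_ix=b_i$, $x_j=0$ is linearly independent. A solution satisfies at least one such equation for each of the $N$ indices, and therefore exactly one. It is then both simple and basic. An arbitrary $b$ is a limit of such vectors. Along a subsequence the same basis occurs, the corresponding solutions converge, and the limit is a basic solution for $b$. This proves the sufficiency in (i) and the lower bound in (ii).

We also note that $\nu(a^\pi)=\nu(a)$. The classes of the $l$th set of $a^\pi$ are those of $S_{\pi(l)}$. Resonance is unchanged, because $x\ge 0$ solves $a^\pi$ exactly when $\bar x$ solves $a$. The indices are unchanged by Lemma 1.

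Here is the example showing that the converse needs repetitions. To the system built from $U$ and $V$, add a fourth variable which does not enter $a_1,a_2,a_3$, and put $a_4(x)=x_4$. The new system is proper. By Lemma 1 and (I3), each of $S_1,S_2,S_3$ still has classes of indices $1$ and $-1$. So the degree is zero, the only class of $S_4$ has index zero, and $\nu(a)=0$.

Nevertheless, every problem $f$ over this system in just four variables is solvable. If $f_4(0)\ge0$, the argument above applies. Otherwise choose $t>0$ with $f_4(te_4)=0$, and let $x$ solve the problem $x\mapsto f(x+te_4)$, which falls under the first case. Then $f_4(x+te_4)=0$, by complementarity if $x_4>0$ and by (3) if $x_4=0$. Thus $x+te_4$ solves $f$.

## 2. The Details of the Construction for a Resonant Class.

It remains to construct a problem over $a$ which has exactly $\nu(a)$ solutions, all simple and nonzero. A problem over a repetition of $a$ is a problem over $a$. We may therefore replace $a$ by the system in which each variable appears three times, and we keep the notation $A,a,m,n$ for that system. In particular $n\ge3$. Fix an index $k$ at which the minimum defining $\nu(a)$ is attained. From now on all classes are classes of $S_k$.

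For a nonzero solution $\xi$ of $a$, let $J=\{j:a_j(\xi)=0\}$, and let $J_0\subseteq J$ be the support of $\xi$. Let $I$ consist of the rows of the sets $S_j$, $j\in J$, which vanish at $\xi$. Put

$$L(\xi)=\{x\in\mathbb R^n: x_l=0\ (l\notin J_0),\ \ A_ix=0\ (i\in I)\}.$$

Suppose (2) holds for a row $i\in T$. If $k\in J$, then $i\in I$. If $k\notin J$, then $\xi\in W_T$, because row $i$ and a row of $S_k$ maximal at $\xi$ are both positive at $\xi+\varepsilon e_j$ for small $\varepsilon>0$.

**Lemma 2.** *If $T$ is resonant, the vector $\xi$ in (2) can be chosen so that $L(\xi)=\mathbb R\xi$. For this choice $J\ne J_0$.*

Choose $\xi$ with $\dim L(\xi)$ least. If the dimension exceeds one, take $z\in L(\xi)$ with $z\ne0$ and $|z|=0$. For small $t\ge0$ the point $\xi+tz$ satisfies the strict inequalities

$$x_j>0\ \ (j\in J_0),\qquad A_ix<0\ \ (i\in S_j\setminus I,\ j\in J),\qquad a_l(x)>0\ \ (l\notin J).$$

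Since $z$ has a negative coordinate, there is a first value $t_0$ at which one of them fails. The point $\xi'=\xi+t_0z$ is a nonzero solution of $a$, with $a_J(\xi')=0$ and $L(\xi')\subseteq L(\xi)$. The inclusion is strict, because one of the linear forms defining $L(\xi')$ is nonzero earlier on the segment. (If it is $a_l$ that reaches zero, take a row of $S_l$ which is maximal just before $t_0$.)

If $k\in J$, then (2) holds at $\xi'$ with the same $i$ and $j$. If $k\notin J$, the segment lies in $W_T$ for $t<t_0$, so some row of $T$ is positive just before $t_0$. That row is nonnegative at $\xi'$ and has a positive entry in a column of $J_0$, and again (2) holds at $\xi'$. This contradicts the choice of $\xi$.

Finally, $L(\xi)=\mathbb R\xi$ implies that $J_0$ does not contain two copies of one variable, whereas $J$ contains all three copies of each of its members. So $J\neq J_0$, and Lemma 2 is proved.

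We next describe the perturbations which Section 4 will be able to imitate. The *gap* of a row $i\in S_j$ is $d_i(x)=a_j(x)-A_ix\ge0$.

DEFINITION: A map $h:\mathbb R^n_+\to\mathbb R^n$ is *admissible* if, for some $R$, it is a finite sum of terms of the following kind. With each term there goes a set $J$ of variables, possibly empty. The term is a continuous function, on a closed cube, of the numbers $\min(x_l,R)$ for all $l$ and $\min(d_i(x),R)$ for $i\in S_j$, $j\in J$. It vanishes unless $x_j>1$ for every $j\in J$. A map $F$ is *tight* if $\|\min(x,F(x))\|$ is bounded away from zero outside a bounded set.

The number $R$ can be increased at will. Admissible maps are bounded. Constants and continuous maps of compact support are admissible.

**Lemma 3.** *There is an admissible $h$ with $h_k\le-1$ such that $F=a+h$ is tight and $\operatorname{ind}(F,W_T)=0$ for every resonant class $T$.*

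*The constant part.* Each solution of $a+q$ satisfies, for every $j$, either $x_j=0$ or an equation $A_ix=-q_j$ with $i\in S_j$. For $q$ outside finitely many proper subspaces, every consistent system of this kind is nonsingular. We can thus choose $q$ with $q_k=-1$ so that $a+q$ has finitely many solutions. The piecewise affine map $\min(x,a(x)+q)$ carries the polyhedron $\{x\ge0:|x|\ge t\}$ to a closed set, which misses $0$ for large $t$. So $a+q$ is tight.

*The linear maps along a ray.* Fix a resonant class $T$. Take $\xi$ from Lemma 2, and call $i^*$ the row in (2). Regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^n$. By (2) we can choose $p\in\mathbb R^J$ with $p_j>2$ for $j\in J$ and $A_{i^*}p>2$. We also require that two rows agree at $p$ only if they agree on all of $\mathbb R^J$.

For $j\in J$, let $M_j$ be a row of $I\cap S_j$ which is largest at $p$. These rows define a linear map $M:\mathbb R^J\to\mathbb R^J$. Put

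$$y(x)=\big((x_l)_{l\in J\setminus J_0},\ (d_i(x))_{i\in I}\big),$$

and let $Y$ be the linear map on $\mathbb R^J$ obtained from this formula by writing $M_jx$ for $a_j(x)$ in the gaps. By Lemma 2,

$$\ker M\cap\ker Y=\mathbb R\xi,\qquad s:=\operatorname{rank}Y\ge1.$$

Let $K=\ker Y$. The subspace $MK$ has codimension $s+1$ in $\mathbb R^J$. Choose a linear surjection $P:\mathbb R^J\to\mathbb R^{s+1}$ with kernel $MK$, and a right inverse $P^+$. Then $PM=BY$ for a linear map $B$ on the range of $Y$. Choose also an affine right inverse $\eta$ of $Y$ on its range, with $\eta(Yp)=p$.

Let $E$ be a small closed ball about $Yp$ in the space of the vectors $y$, and let $D$ be the $s$-dimensional ball $E\cap\operatorname{range}Y$. We take $E$ so small that the positive coordinates of $Yp$ stay positive on $E$, and those indexed by $J\setminus J_0$ stay above $1$. If $k\in J$, then $M_kp\ge A_{i^*}p>2$, and we also require $M_k\eta(y)>2$ on $D$.

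The following observation will be used twice.

($*$) Let $x\in\mathbb R^J$, with $Yx\in D$ and $Mx$ in a given bounded set. If $|x|$ is large, then $x_j>1$ for $j\in J$, $a_J(x)=Mx$ and $y(x)=Yx$. Moreover $x_j$ for $j\in J_0$, and $a_l(x)$ for $l\notin J$, tend to infinity with $|x|$.

Indeed, $x$ lies within a bounded distance of $\mathbb R\xi$. For $j\in J$ the rows of $S_j\setminus I$ therefore tend to $-\infty$, while those of $S_j\cap I$ are at most $M_jx$ because $Yx\in D$.

In particular, $\Gamma_0(y)=By+Pq_J$ has no zero on $D$. A zero would give, after adjustment by an element of $K$, a vector $x$ with $Yx\in D$ and $Mx+q_J=0$. By ($*$), $x+t\xi$ would then solve $a+q$ for all large $t$.

*The perturbation.* Let $\Gamma_1:D\to\mathbb R^{s+1}\setminus\{0\}$ be continuous and equal to $\Gamma_0$ outside a smaller concentric ball $D'$. It will be specified at the end of the proof. Let $\lambda:D\to[0,1]$ be continuous, equal to $1$ on $D'$ and to $0$ on $\partial D$. For small $\rho>0$ put

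$$g(y)=(1-\lambda(y))\,q_J+\lambda(y)\big(-M\eta(y)+\rho P^+\Gamma_1(y)\big).$$

If $k\in J$, then $g_k\le-1$. The map

$$\Gamma(y):=By+Pg(y)=(1-\lambda(y))\Gamma_0(y)+\lambda(y)\rho\,\Gamma_1(y)$$

is at each point a positive multiple of $\Gamma_1$, and so has no zero. Extend $g$ continuously to all $y$, so that $g=q_J$ outside the interior of $E$, and still $g_k\le-1$ if $k\in J$.

Let $\chi$ be a continuous function of the numbers $\min(x_l,3)$ with values in $[0,1]$. We require $\chi=1$ when $x_j\ge3$ for all $j\in J_0$ and $x_l\le1$ for all $l\notin J$. We require $\chi=0$ when $x_j\le2$ for some $j\in J_0$ or $x_l\ge2$ for some $l\notin J$. Define

$$w_T(x)=\chi(x)\big(g(y(x))-q_J\big)\in\mathbb R^J.$$

This map is admissible and its $k$th coordinate is nonpositive. It vanishes outside

$$Z_T=\{x\ge0:\chi(x)\ne0,\ y(x)\in E\}.$$

Carry out this construction for every resonant class, and put $h=q+\sum_Tw_T$.

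*Tightness.* Let $C$ be a bound for $\|q\|+\sum_T\|w_T\|$. Call $x\ge0$ *critical* if $\|\min(x,a(x)+z)\|\le\frac12$ for some $z$ with $\|z\|\le C$ and $z_k\le-1$.

A critical point of $Z_T$ has $x_j>1$ for $j\in J$, so $a_J(x)$ is bounded on the set of these points. The gaps of the rows in $I$ are bounded there too, and so are the coordinates outside $J_0$. By Lemma 2 these points lie within a bounded distance of $\mathbb R\xi$. Consequently a critical point of $Z_T$ with $|x|$ large has three properties.

* (a) $x_j>3$ for $j\in J_0$, and $a_l(x)>C+1$ for $l\notin J$.
* (b) For $j\in J$, every row of $S_j$ which is maximal at $x$ agrees with $M_j$ on $\mathbb R^J$.
* (c) $x\in W_T$.

For (b), the rows outside $I$ are very negative, and the rows of $I$ which are smaller than $M_j$ at $p$ have positive gaps, since $y(x)\in E$. For (c), if $k\notin J$, we use that $\xi$ lies in the relatively open cone $W_T$. If $k\in J$, a maximal row of $S_k$ is positive at $p$ by (b), as is row $i^*$, and so it belongs to $T$. It is positive at $x$ because $a_k(x)\ge\frac12$ at a critical point. By (c), a distant critical point lies in at most one set $Z_T$.

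Suppose now that $|x^r|\to\infty$ and $\min(x^r,F(x^r))\to0$. Since $a+q$ is tight, we may assume that all $x^r$ are critical points of one $Z_T$ and of no other. By (a), $x^r_l\to0$ for $l\notin J$, and eventually $\chi(x^r)=1$. Also $F_J(x^r)\to0$. Let $\tilde x^r$ be the projection of $x^r$ on $\mathbb R^J$. By (b), $a_J(x^r)-M\tilde x^r\to0$ and $y(x^r)-Y\tilde x^r\to0$. A limit point $y$ of $y(x^r)$ therefore lies in $D$ and satisfies $\Gamma(y)=\lim PF_J(x^r)=0$. This is impossible, so $F$ is tight.

*The index.* For large $t$, let $\theta(x)$ be $1$ for $|x|\le t$, $0$ for $|x|\ge t+1$, and $t+1-|x|$ in between. Put

$$\tilde F=a+q+\theta\sum_Tw_T.$$

This map agrees with $a+q$ outside a compact set, and $\tilde F_k\le a_k-1$. By (I2), $\operatorname{ind}(\tilde F,W_T)=\operatorname{ind}(a+q,W_T)$.

Take $t$ larger than $|x|$ for every solution $x$ of $F$ or of $a+q$. The solutions of $\tilde F$ in $W_T$ are then those of $F$, together with some in the shell $t<|x|<t+1$. A solution in the shell does not solve $a+q$. By (c) it has $w_T(x)\ne0$, and the other terms vanish near it. By (a) and (b) it lies in $\mathbb R^J$, it has $\tilde F_l>0$ for $l\notin J$, and near it on $\mathbb R^J$ the map $\tilde F_J$ equals

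$$\Psi(x)=Mx+q_J+\theta(x)\big(g(Yx)-q_J\big).$$

Conversely, ($*$) shows that a zero of $\Psi$ with $Yx\in D$ and $t\le|x|\le t+1$ is a critical point of $Z_T$ with $\chi(x)=1$. It lies in no other such set, and so it solves $\tilde F$. By (I3) and (I4), the shell contributes the degree of $\Psi$ on this region.

Use as coordinates $y=Yx$, the number $\theta$, and a component in $K_0=\{z\in K:|z|=0\}$. The map $M$ carries $K_0$ isomorphically onto $\ker P$, and

$$P\Psi=(1-\theta)\Gamma_0(y)+\theta\,\Gamma(y).$$

So the degree of $\Psi$ is $\pm\omega$, where $\omega$ is the degree of this last map on $D\times[0,1]$, and the sign does not depend on $\Gamma_1$. We obtain

$$\operatorname{ind}(F,W_T)=\operatorname{ind}(a+q,W_T)\mp\omega .$$

The integer $\omega$ is the degree of the normalized map from the $s$-sphere $\partial(D\times[0,1])$ to $S^s$. The choice of $\Gamma_1$ lets us prescribe this map freely on the cell $D'\times\{1\}$, subject to its boundary values. Since $s\ge1$, every integer occurs. We choose $\Gamma_1$, separately for each resonant class, so that $\operatorname{ind}(F,W_T)=0$. This proves Lemma 3.

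## 3. The Details of the Cancellation of Solutions.

We use Hopf's extension theorem [15, Chapter 5]: a map of degree zero from the boundary of a compact connected oriented $n$-manifold to $S^{n-1}$ extends over the manifold. The next lemma is the classical argument for removing fixed points [14], with a first step that moves the solutions off the boundary of the orthant.

**Lemma 4.** *Let $\Omega$ be connected and relatively open in $\mathbb R^n_+$, $n\ge2$. Suppose that the solutions of a continuous $F$ in $\Omega$ form a compact set of index zero. Then $F$ can be changed on a compact subset of $\Omega$ into a continuous map with no solution in $\Omega$.*

Let $\chi:\mathbb R^n_+\to[0,1]$ be continuous, with compact support in $\Omega$, and equal to $1$ on a relatively open neighborhood $O$ of these solutions. With $e=(1,\dots,1)$, put

$$F^\varepsilon=(1-\chi)F+\chi\min(x,F)-\varepsilon\chi e.$$

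Then $\min(x,F^0)=\min(x,F)$. For small $\varepsilon>0$, the solutions of $F^\varepsilon$ in $\Omega$ therefore lie in $O$ and have index zero. On $O$ we have $F^\varepsilon\le x-\varepsilon e$, so these solutions are strictly positive.

The strictly positive points of $\Omega$ form a connected open set, since a path in $\Omega$ can be shifted by a small multiple of $e$. In this set choose a compact connected smooth $n$-manifold with boundary which contains the solutions in its interior. By (I4), $F^\varepsilon/\|F^\varepsilon\|$ has degree zero on the boundary. By Hopf's theorem, $F^\varepsilon$ can be redefined inside the manifold so as to have no zero there. This proves Lemma 4.

**Lemma 5.** *There is an admissible $h$ with $h_k\le-\frac12$ such that $F=a+h$ is tight and has exactly $\nu(a)$ solutions. Each solution $p$ is strictly positive. Near it, $a$ is linear, $F(x)=G_p(x-p)$ with $G_p$ nonsingular, $h$ is affine with nonpositive slopes, and $h_k$ is constant.*

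Start with the map of Lemma 3. Its solutions lie in the sets

$$\Omega_T=\{x\in W_T:a_k(x)>\tfrac12\}.$$

These sets are connected, since each ray of $W_T$ meets $\Omega_T$ in a half-line with a continuously varying endpoint. The index in $\Omega_T$ is zero for resonant $T$, and is $\operatorname{ind}T$ for nonresonant $T$ by Lemma 1.

For each nonresonant $T$, choose $|\operatorname{ind}T|$ distinct strictly positive points $p\in\Omega_T$ near which $a$ is linear. Let the $k$th row of $G_p$ be the gradient of $a_k$ at $p$, which is not zero. Choose the other rows so that their entries are smaller than all entries of $A$ and $G_p$ is nonsingular. Since $n\ge3$, we can exchange two of them if necessary to give $\det G_p$ the sign of $\operatorname{ind}T$.

By means of a cutoff function, replace $F$ by $G_p(x-p)$ near each $p$. This leaves the index in $\Omega_T$ unchanged. For every class, the set $\Omega_T$ with the chosen points deleted is now connected and has index zero. Lemma 4 removes all solutions from it.

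Finally replace $F_k$ by $\min(F_k,a_k-\frac12)$. This changes $F_k$ only on a compact subset of $\bigcup_T\Omega_T$, and there it preserves the sign of $F_k$. So the solutions are unchanged. Near $p$ nothing is altered, since $F_k=a_k-a_k(p)$ there. All the changes have compact support, so admissibility and tightness are preserved. This proves Lemma 5.

## 4. The Details of the Return to Linear Rows.

The map $F=a+h$ of Lemma 5 need not be convex. To imitate it, we give each variable one copy for each point of a fine net. Complementarity will select copies whose labels describe $\bar x$ closely, and the selected copies will switch off the rows which carry wrong values of $h$.

Choose $\varrho>0$ so that the closed balls of radius $2\varrho$ about the solutions $p$ are disjoint, consist of strictly positive points, and lie where the local statements of Lemma 5 hold. Take the number $R$ in the definition of admissibility so large that it exceeds, by at least $1$, every coordinate and every gap on these balls. Let $u^j(z)$ be the vector with entries

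$$\min(z_l,R)\quad(l=1,\dots,n),\qquad \min(d_i(z),R)\quad(i\in S_j).$$

For $0<\delta<\frac14$, choose a finite set $Q\subset\mathbb R^n_+$ which contains the solutions $p$ and has this property: for every $z\ge0$ some $c\in Q$ satisfies $\|u^j(c)-u^j(z)\|\le\delta$ for all $j$. This is possible because the $u^j$ are bounded.

If $c\in Q$ is within $2\varrho$ of a solution $p$, let $h^c$ be the affine map which agrees with $h$ near $p$. Otherwise let $h^c$ be the constant $h(c)$. There is a constant $\Lambda$, independent of $\delta$ and $Q$, such that $|h_j|<\Lambda$ and $h^c_j\le\Lambda$ on the orthant. Also $h_k^c\le-\frac12$.

The new variables are $x_{j,c}$, for $1\le j\le n$ and $c\in Q$, with $\bar x_j=\sum_cx_{j,c}$. Let $\mu_c(x)$ be the sum of those $x_{j,c'}$ for which $\|u^j(c')-u^j(c)\|>2\delta$. Define

$$H_j(x)=\max\Big\{-\Lambda,\ \max_{c\in Q}\Big[h^c_j(\bar x)-\frac{2\Lambda}{\delta}\mu_c(x)\Big]\Big\},$$

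$$\sigma_{j,c}(z)=\|u^j(c)\|^2-2\,u^j(c)\cdot u^j(z)=\|u^j(c)-u^j(z)\|^2-\|u^j(z)\|^2,$$

$$f_{j,c}(x)=a_j(\bar x)+H_j(x)+\tau\,\sigma_{j,c}(\bar x).$$

Here $\tau>0$ is so small that $\tau|\sigma_{j,c}|\le\delta$ and $2\tau mR\le1$.

This is a problem over $a$. To see it, note that

$$-\min(z_l,R)=\max(-z_l,-R),\qquad -\min(d_i(z),R)=\max\big(A_iz,\ a_j(z)-R\big)-a_j(z)\quad(i\in S_j).$$

The entries of $u^j(c)$ lie in $[0,R]$. After these substitutions in $a_j+\tau\sigma_{j,c}$, the coefficient of $a_j$ is at least $1-2\tau mR\ge0$. So $f_{j,c}$ is a nonnegative combination of maxima of affine functions, and is itself such a maximum. Its difference from $a_j(\bar x)$ is bounded on the orthant.

**Lemma 6.** *If $\delta$ is sufficiently small, and $\tau$ is then sufficiently small, $f$ has exactly $\nu(a)$ solutions. They are simple and different from $0$.*

Let $x$ be a solution, and put $v_j=H_j(x)+\tau\min_c\sigma_{j,c}(\bar x)$. Then

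$$\min(\bar x,\ a(\bar x)+v)=0, \tag{4}$$

and $x_{j,c}$ can be positive only if $c$ minimizes $\sigma_{j,c}(\bar x)$. By the choice of $Q$,

$$x_{j,c}>0\quad\text{implies}\quad\|u^j(c)-u^j(\bar x)\|\le\delta. \tag{5}$$

Since $v_k\le-\frac14$, we have $a_k(\bar x)\ge\frac14$. So $x\ne0$, and the largest coordinate of $\bar x$ exceeds a positive number depending only on $a$. We take $\delta$ below that number.

Call $c$ *active* if $\mu_c(x)<\delta$. An inactive $c$ contributes at most $-\Lambda$ to $H_j$. By (5), a point $c$ which approximates $\bar x$ as in the choice of $Q$ has $\mu_c(x)=0$.

Let $c$ be any active point. For every $j$ with $\bar x_j\ge\delta$, some positive $x_{j,c'}$ is not counted in $\mu_c(x)$, and (5) gives

$$\|u^j(c)-u^j(\bar x)\|\le3\delta. \tag{6}$$

There is at least one such $j$, so the vectors of truncated coordinates of $c$ and $\bar x$ are within $3\delta$ of each other. Consider one term of the admissible map $h$, with its set $J$. If $\bar x_j\ge\delta$ for all $j\in J$, each argument of the term differs by at most $3\delta$ at $c$ and at $\bar x$. Otherwise some $j\in J$ has $\bar x_j<\delta$ and $c_j<4\delta<1$, and the term vanishes at both points. If $h^c$ is not constant, then $\|c-\bar x\|\le3\delta$ by the choice of $R$.

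By uniform continuity, $h^c(\bar x)-h(\bar x)$ therefore tends to zero with $\delta$, uniformly in the solution $x$ and the active point $c$. It follows that $H(x)-h(\bar x)$ and $v-h(\bar x)$ do so as well. By (4), so does $\min(\bar x,F(\bar x))$. Since $F$ is tight, we can fix $\delta<\varrho/3$ so small that every solution $x$ has $\bar x$ within $\varrho$ of a solution $p$ of $F$. If $\nu(a)=0$, this means that $f$ has no solution, and we are finished.

Suppose that $\bar x$ is within $\varrho$ of $p$. By (6), all active points are within $2\varrho$ of $p$. One of them has $\mu_c(x)=0$, so $H(x)=h(\bar x)$ exactly. This conclusion holds for every $x\ge0$ which satisfies (5) and has $\bar x$ within $\varrho$ of $p$.

Since $\bar x$ is strictly positive, (4) now gives $G_p(\bar x-p)=O(\tau)$. The set $Q$ is fixed, so for small $\tau$ the point $p$ is the only minimizer of $\sigma_{j,c}(\bar x)$, for every $j$. Thus only the variables $x_{j,p}$ are positive, and

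$$G_p(\bar x-p)+\tau\big(\sigma_{j,p}(\bar x)\big)_{j=1}^n=0. \tag{7}$$

Each $\sigma_{j,p}$ is affine within $2\varrho$ of $p$. For small $\tau$, (7) is therefore a nonsingular linear system there, with exactly one solution, which tends to $p$ as $\tau\to0$.

Conversely, assign that solution to the variables $x_{j,p}$ and set all other variables equal to zero. Then (5) holds at this point and near it on its face, so the functions $f_{j,p}$ are given there by the left side of (7). At the point itself they vanish, and all other $f_{j,c}$ are positive. The point is therefore a simple solution. We have found exactly one solution for each $p$, which proves Lemma 6.

Lemma 6 shows that the lower bound in (ii) is attained. When $\nu(a)=0$ it gives a problem over $a$ with no solution, which is the necessity in (i). The proof of the theorem is complete.
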